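# Stability and Welfare in Hedonic Skill Games: A Logarithmic Mixed Price of Stability for Bounded Task Size and Unrestricted Coalitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning in repeated hedonic skill games aims at outcomes that are both stable and productive. Stability alone is free, since uniformly random play is an exact mixed Nash equilibrium. With $n$ agents and at most $r\ge2$ skills per task, however, it may earn only an $n^{1-r}$ fraction of the optimal welfare. We prove that, when the number of coalitions is unrestricted, every hedonic skill game has an exact mixed equilibrium within a factor $O(r\log r\log n)$ of the optimum. A matching lower bound shows that the worst-case price of stability is $\Theta(\log n)$ for every fixed $r\ge3$. If only two coalitions are allowed, it is $2^{\Theta(r)}$.

In the unrestricted game, synchronized and indexed agents who observe only their own noisy payoffs can attain our welfare guarantee with Nash regret $2^{O(n)}\tilde O(T^{2/3})$. Computation is a real obstacle: for fixed $r\ge2$, improving on the factor $n^{r-1}$ by any constant factor, at inverse-polynomial equilibrium accuracy, is PPAD-hard. If Nash regret is relaxed to external regret, a polynomial-time decentralized rule attains the same welfare guarantee.

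## Introduction

Robots or crowd workers who form teams without a planner face two requirements. They should settle on choices that nobody wants to change, and those choices should get valuable work done. The requirements can conflict, because an agent who is indispensable for a task may receive only a small part of its value.

*Hedonic skill games* (HSGs) model this conflict (Gourvès and Monaco 2024, 2025). A coalition performs every task whose required skills it holds, and the holders of those skills share the proceeds. Valizadeh and Telikani (2026) introduced a repeated version with bandit feedback and set the goal of learning stable coalition structures of high welfare. Since pure equilibria need not exist, they work with mixed equilibria. Their analysis concerns Nash regret, and they examine welfare experimentally.

Nash regret does not capture that goal. If every agent picks a coalition label uniformly at random, all labels look alike and the Nash regret is zero. We call this *blind play*. It assembles $r$ given specialists with probability $n^{1-r}$. The real questions are whether much better equilibria always exist and whether agents can find them.

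We answer both. Let every task require at most $r\ge2$ skills. Except in item 2, the number of coalitions is unrestricted.

1. **Good equilibria exist.** Every HSG has an exact mixed equilibrium within a factor $\rho=O(r\log r\log n)$ of the optimal welfare (Theorem 1). A factor $\Omega(\log n)$ is necessary already for $r=3$ (Theorem 2). A factor $\Omega(\min\{r,n\})$ is also necessary (Example 1).
2. **A cap on coalitions changes the answer.** With two coalitions, the worst-case price of stability is $2^{\Theta(r)}$ (Theorem 3).
3. **The guarantee can be learned.** Agents with distinct indices and a common clock attain the factor $\rho$, on average over time, from their own payoffs alone. Their Nash regret is $2^{O(n)}\tilde O(T^{2/3})$ (Theorem 4).
4. **Blind play is the limit of efficient equilibrium computation.** For fixed $r$, finding an equilibrium of inverse-polynomial accuracy that improves the factor $n^{r-1}$ by any constant factor is PPAD-hard (Theorem 5). With external regret in place of Nash regret, the factor $\rho$ is attainable in polynomial time (Theorem 6).

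The upper bound uses no potential function. We invite all agents into a small pool of labels and bound the total temptation to leave in terms of the welfare of blind play. Either blind play is already good, or a productive group prefers to stay in the pool whatever the other agents do.

## Related Work

Gourvès and Monaco (2024, 2025) show that deciding whether a weighted HSG has a pure Nash stable outcome is NP-complete. They analyze the price of anarchy in the classes where such outcomes always exist, in which each agent has one skill or each task requires one. We know of no earlier bound on the mixed price of stability of general HSGs.

Nash regret in coalition formation is studied by Cohen and Agmon (2025) and by Valizadeh and Telikani (2026), and Cohen (2026) studies offline learning. We take the model and the question from Valizadeh and Telikani but do not use their theorems. Their convergence proof treats the utilities of the other agents as unaffected by a deviation, which fails in general (see Example 1).

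The standard way to bound a price of stability is to optimize a potential (Anshelevich et al. 2008). Hasan (2026) gives a recent application to hedonic games. This method is unavailable here because pure equilibria may not exist. Bilò et al. (2018) bound the price of stability of pure outcomes in fractional hedonic games. Optimizing welfare over equilibria is NP-hard in general games (Gilboa and Zemel 1989), whereas our hardness result concerns a target that, for large $n$, is always achievable.

Several of our tools are borrowed. Anchored sets are a version of sets closed under best responses (Basu and Weibull 1991). Lemma 4 uses the random coloring argument for domatic partitions (Feige et al. 2002). Signaling through payoffs is known from uncoupled learning (Babichenko 2012) and multiplayer bandits (Boursier and Perchet 2019). Hide-and-seek gadgets and the passage to well-supported equilibria appear in Daskalakis, Goldberg, and Papadimitriou (2009).

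## Preliminaries

We write $[q]=\{1,\dots,q\}$, and $\log$ has base 2. An HSG has agents $N=[n]$ with $n\ge2$, finitely many skills, and finitely many tasks. Skill $s$ is held by a set $H_s\subseteq N$. Task $j$ has value $v(j)>0$ and requires a nonempty set $S_j$ of at most $r$ skills, where $r\ge2$.

A coalition $C$ performs the tasks in
$$\mathbf M(C)=\{j: H_s\cap C\ne\emptyset\text{ for all }s\in S_j\}.$$
We discard tasks outside $\mathbf M(N)$ and assume that some task remains. The utility of $i\in C$ is
$$u_i(C)=\sum_{j\in\mathbf M(C)}\ \sum_{s\in S_j:\,i\in H_s}\frac{v(j)}{|S_j|\,|H_s\cap C|}.$$
The value $f(C)=\sum_{j\in\mathbf M(C)}v(j)=\sum_{i\in C}u_i(C)$ is monotone in $C$.

Each agent chooses a *label* in $[q]$, where $q\le n$, and agents with equal labels form a coalition. The game is *unrestricted* if $q=n$, so that every partition can form. Social welfare is the sum of the utilities, and $\mathrm{OPT}$ is its maximum. With $d_j=\min_{s\in S_j}|H_s|$, we have
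$$\mathrm{OPT}\le\sum_j v(j)\min\{d_j,q\}.\tag{1}$$

**Example 1.** Let $r\ge3$ and $q=n\ge3$. One task has value 1 and requires $r$ skills, each with a single holder. Agents 1 and 2 hold one each, and agent 3 holds the rest. A second task has value $4/r$ and requires one further skill, held by agents 1 and 2. Any other agents hold only a skill that no task requires.

Agent 1 earns $4/r$ away from agent 2. She earns $3/r$ with both agents 2 and 3, and $2/r$ with agent 2 but not agent 3. She therefore leaves the grand coalition, which destroys the first task and all of agent 3's income.

## Mixed Equilibria and Repeated Play with Bandit Feedback

**Stability Concepts.** In a mixed profile $\sigma$, agents draw their labels independently. We write $U_i(\sigma)$ and $\mathrm{SW}(\sigma)$ for expected utility and welfare, and set
$$\mathrm{Gap}(\sigma)=\max_{i,\ell}\big(U_i(\ell,\sigma_{-i})-U_i(\sigma)\big).$$

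**Definition 1.** *A profile is an $\varepsilon$-Nash equilibrium ($\varepsilon$-NE) if its gap is at most $\varepsilon$, and an NE if its gap is zero. The price of stability is $\mathrm{PoS}=\mathrm{OPT}/\max_{\sigma\text{ an NE}}\mathrm{SW}(\sigma)$.*

In Example 1, agent 2 uses some label with probability at most $1/n$, and that label pays agent 1 at least $4/r-2/(rn)$. Meeting agent 2 costs her at least $1/r$, so in an NE they meet with probability at most $2/n$. Hence $\mathrm{SW}\le8/r+2/n$ and $\mathrm{PoS}\ge\min\{r,n\}/10$.

**Bandit Feedback.** For the learning results, utilities lie in $[0,1]$ and the game is played for $T$ rounds. In round $t$, labels are drawn from a profile $\sigma^t$ determined by the past. Each agent sees only her own reward in $[0,1]$, whose mean, given the past and the current labels, is her utility.

Agents know $n$, $T$, a confidence parameter $\delta\in(0,1)$, their own index, the round number, and the common names of the labels. They know nothing about skills or tasks, not even $r$.

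**Definition 2.** *The Nash regret is $\sum_{t\le T}\mathrm{Gap}(\sigma^t)$. The external regret of agent $i$ is $\max_\ell\sum_{t\le T}\big(U_i(\ell,\sigma^t_{-i})-U_i(\sigma^t)\big)$.*

**Blind Play.** Let $R_p$ contain each agent independently with probability $1/p$. If everyone is uniform on $[p]$, the welfare is
$$W(p)=p\,\mathbb E f(R_p)=\sum_{C\neq\emptyset}p^{1-|C|}(1-1/p)^{n-|C|}f(C).\tag{2}$$

**Lemma 1.** *Blind play is an NE, and $W(q)\ge\mathrm{OPT}/q^{r-1}$.*

*Proof.* All labels give the same payoff, so blind play is an NE. Fix a task $j$, and put $d=\min\{d_j,q\}$ and $x=1-(1-1/q)^d$. Increasing events of independent bits are positively correlated (Harris 1960), so a given label performs $j$ with probability at least $x^r$. Also
$$qx=\sum_{k=0}^{d-1}(1-1/q)^k\ge\sum_{k=0}^{d-1}(1-k/d)=\frac{d+1}2\ge\sqrt d.$$
The expected number of executions is thus at least $qx^r\ge d/q^{r-1}$. Now apply (1). □

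## Welfare Bounds for Equilibria

### A Logarithmic Upper Bound

Let $q=n$ and $1\le p<n$. Define two actions: *in* draws a uniform label from the pool $[p]$, and *out* draws a uniform label from $[n]\setminus[p]$. Call the resulting two-action game $G_p$. Against any mixed profile of $G_p$, labels in the same block give equal payoffs. Such a profile therefore has the same gap in $G_p$ as in the HSG.

Call $K\subseteq N$ *anchored* if each $i\in K$ weakly prefers *in* against every pure profile of $G_p$ in which the rest of $K$ plays *in*. Unions of anchored sets are anchored, so there is a largest one, $K_p$, possibly empty. Every profile in which $K_p$ plays *in* has welfare at least
$$\omega_p=p\,\mathbb E f(K_p\cap R_p).$$
Fix $K_p$ at *in*, and apply Nash's (1950) theorem to the other agents in $G_p$. The result is **an exact NE of the HSG with welfare at least $\omega_p$**.

It remains to bound $\omega_p$. Put $\Lambda=9+\log r$, and call $p$ *admissible* if $p=1$ or $p\le n/\Lambda$. We first bound the value of leaving the pool.

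**Lemma 2.** *In $G_p$, the action out never pays agent $i$ more than*
$$c_i=\sum_{C\ni i}(n-p)^{1-|C|}u_i(C).$$
*If $p$ is admissible, then $\sum_ic_i\le11W(n)+W(p)/(2r)$.*

*Proof.* Each other agent visits a given outside label with probability at most $1/(n-p)$. The other visitors are therefore exactly $C\setminus\{i\}$ with probability at most $(n-p)^{1-|C|}$. This proves the first claim.

Next, $\sum_ic_i=\sum_{C\ne\emptyset}(n-p)^{1-|C|}f(C)$. We compare its coefficients with those in (2). Put $k=|C|-1$ and $\lambda=n/p\ge2$.

Suppose $k\le\lambda$. Then $(n-p)^{-k}=n^{-k}(1-1/\lambda)^{-k}\le4n^{-k}$. The coefficient in $W(n)$ is at least $n^{-k}/e$, and $4e<11$.

Suppose $k>\lambda$. Then $p\ge2$, so $\lambda\ge\Lambda$ and
$$(n-p)^{-k}=p^{-k}(\lambda-1)^{-k}\le p^{-k}8^{-\lambda}.$$
The coefficient in $W(p)$ is at least $p^{-k}(1-1/p)^n\ge p^{-k}4^{-\lambda}$. The ratio is at most $2^{-\lambda}\le1/(2r)$. □

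Departures can trigger further departures. The next lemma shows that the whole cascade costs at most $r$ times the sum of the outside options.

**Lemma 3.** *For every $p<n$, we have $\omega_p\ge W(p)-r\sum_ic_i$.*

*Proof.* For $i\in K\subseteq N$ and $R\subseteq N$, define
$$a_i(K,R)=\mathbf 1\{i\in R\}\sum_{j\in\mathbf M(K\cap R)}\ \sum_{s\in S_j:\,i\in H_s}\frac{v(j)}{|S_j|\,|H_s\cap R|},$$
and let $g_i(K)=p\,\mathbb E\,a_i(K,R_p)$. This is a pessimistic payoff: only members of $K$ help to perform tasks, while everyone in $R$ dilutes the shares. If the agents playing *in* form a set $J\supseteq K$, then $i$ earns
$$p\,\mathbb E\big[\mathbf 1\{i\in R_p\}\,u_i(J\cap R_p)\big]\ge g_i(K).$$

Start with $K=N$. While some $i\in K$ has $g_i(K)<c_i$, remove one such agent. Let $K^i$ be the set just before $i$ is removed, and let $K^*$ be the final set. By Lemma 2, $K^*$ is anchored, so $K^*\subseteq K_p$.

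Fix $R$ and a task $j\in\mathbf M(R)\setminus\mathbf M(K^*\cap R)$. At the removal that makes $j$ infeasible for $K\cap R$, some skill $s\in S_j$ loses its last holder. Every $i\in H_s\cap R$ was removed at that step or earlier, so $j\in\mathbf M(K^i\cap R)$. The $(j,s)$ terms of $a_i(K^i,R)$ for these agents add up to $v(j)/|S_j|\ge v(j)/r$. Summing over $j$ gives
$$f(R)-f(K^*\cap R)\le r\sum_{i\notin K^*}a_i(K^i,R).$$
Take $R=R_p$, take expectations, multiply by $p$, and use $g_i(K^i)<c_i$. □

Different tasks call for different pool sizes. Let $\mathcal P=\{1,2,4,\dots\}\cap[n-1]$ and $L=|\mathcal P|=\lceil\log n\rceil$.

**Lemma 4.** *The sum of $W(p)$ over admissible $p\in\mathcal P$ is at least $\mathrm{OPT}/(4\Lambda)$.*

*Proof.* Given $j$, let $p$ be the largest power of two not exceeding $\max\{1,d_j/\Lambda\}$. It is admissible and at least $d_j/(2\Lambda)$. If $p=1$, then $R_p=N$ performs $j$. Otherwise each required skill is absent from $R_p$ with probability at most $e^{-\Lambda}\le1/(2r)$. In both cases $j$ contributes at least $v(j)p/2\ge v(j)d_j/(4\Lambda)$ to $W(p)$. Now apply (1). □

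**Theorem 1.** *Let $\rho=176\,r\Lambda L=O(r\log r\log n)$. Every unrestricted HSG satisfies*
$$\frac1{2L}\sum_{p\in\mathcal P}\big(W(n)+\omega_p\big)\ge\frac{\mathrm{OPT}}\rho.\tag{3}$$
*In particular, it has an exact mixed NE with welfare at least $\mathrm{OPT}/\rho$.*

*Proof.* For admissible $p$, Lemmas 2 and 3 give $\omega_p\ge W(p)/2-11rW(n)$. Hence $W(n)+\omega_p\ge W(p)/(22r)$, and Lemma 4 yields (3). Each of the $2L$ numbers averaged in (3) is at most the welfare of some NE. □

### A Matching Lower Bound

We now place the agents on a cycle. Small coalitions are the productive ones, but each agent values her successor twice as much as her predecessor. If agents are easy to locate, this imbalance draws the whole cycle onto a few crowded labels.

**Theorem 2.** *For every $n$ there is an unrestricted HSG with $r=3$, polynomially many tasks, and $\mathrm{PoS}=\Omega(\log n)$.*

*Proof.* The argument works with any number $q\ge n/2$ of labels. By padding with agents whose skills are useless, we may thus assume that $n\ge4$ is a power of two. Identify $N$ with $\mathbb Z_n$.

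*Construction.* For each $\theta\in\{1,\frac12,\dots,\frac1n\}$, take a random set $D_\theta\subseteq N$ whose membership indicators are 3-wise independent with mean $\theta$. A sample space of size $n^3$ suffices: index the agents by the field of order $n$, evaluate a random polynomial of degree at most two, and test membership in a fixed set of size $\theta n$.

For every nonempty value $D$ of $D_\theta$, create a task of value $\Pr[D_\theta=D]/\theta$. It requires three new skills, with holder sets $D$, $D$ and $D+1$.

*Utilities.* Let $i\in C$ and $c=|C|$. At scale $\theta$, the first two skills pay agent $i$ a total of $\frac23A_\theta$, where
$$A_\theta=\mathbb E\left[\frac{\mathbf 1\{(D_\theta+1)\cap C\ne\emptyset\}}{|D_\theta\cap C|}\ \middle|\ i\in D_\theta\right].$$
There are three cases.

- If $c\theta\le1$ and $i+1\in C$, the fraction equals 1 except with probability at most $c\theta$.
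- If $c\theta\le1$ and $i+1\notin C$, it equals 0 except with probability at most $c\theta$.
- If $c\theta>1$, then $|D_\theta\cap C|-1$ has conditional mean $\mu\ge c\theta/2$ and variance at most $\mu$. Chebyshev's inequality gives $A_\theta\le2/\mu+4/\mu\le12/(c\theta)$.

The errors form two geometric series, so $\sum_\theta A_\theta=\mathbf 1\{i+1\in C\}\log(n/c)+O(1)$. The third skill is symmetric, with $i-1$ in place of $i+1$. Thus
$$u_i(C)=\Big(\tfrac23\mathbf 1\{i+1\in C\}+\tfrac13\mathbf 1\{i-1\in C\}\Big)\log\frac n{|C|}+O(1).\tag{4}$$
Pairing consecutive agents shows that $\mathrm{OPT}=\Omega(n\log n)$.

*Mixed payoffs.* Let $\sigma$ be an NE. Put
$$\lambda_\ell=\sum_i\sigma_i(\ell),\qquad w_\ell=\log\frac{4n}{1+\lambda_\ell}\ge1,\qquad z_i(\ell)=w_\ell\,\sigma_i(\ell).$$
Let $Y$ count the visitors of $\ell$ other than two given agents, so that $\lambda_\ell-2\le\mathbb EY\le\lambda_\ell$. By independence,
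$$\mathbb E\frac1{1+Y}=\int_0^1\mathbb E[x^Y]\,dx\le\int_0^1e^{-(1-x)\mathbb EY}dx\le\frac1{\mathbb EY}.$$
Jensen's inequality, applied to $1/(2+Y)$ and to $2+Y$, gives
$$\log\max\{2,\mathbb EY\}\le\mathbb E\log(2+Y)\le\log(2+\mathbb EY).$$
Hence $\mathbb E\log\frac n{2+Y}=w_\ell+O(1)$. By (4), there is an absolute constant $b\ge1$ such that
$$\Big|U_i(\ell,\sigma_{-i})-\tfrac23z_{i+1}(\ell)-\tfrac13z_{i-1}(\ell)\Big|\le b\quad\text{for all }i,\ell.\tag{5}$$

*Propagation.* Let $Z=\max_{i,\ell}z_i(\ell)$, attained by agent $a+1$, and suppose that $Z>30b$. Let $P$ be the support of $\sigma_a$, and put $\kappa=\sum_{\ell\in P}1/w_\ell$. Every $\ell\in P$ is a best response for $a$, so (5) gives
$$\tfrac23z_{a+1}(\ell)+\tfrac13z_{a-1}(\ell)\ge\tfrac23Z-2b.$$
Dividing by $w_\ell$ and summing over $P$ yields
$$1/\kappa\ge\tfrac23Z-2b>18.\tag{6}$$

Suppose $\sigma_{i+1}$ is supported in $P$. Then $z_{i+1}(\ell)\ge1/\kappa$ for some $\ell\in P$. By (5) and (6), that label pays agent $i$ at least $\frac49Z-\frac73b$. A label outside $P$ pays her at most $\frac13Z+b$, which is smaller because $Z>30b$. So $\sigma_i$ is also supported in $P$.

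Going around the cycle, all agents are supported in $P$. Since $\log x\le x$, we get $\kappa\ge\sum_{\ell\in P}\lambda_\ell/(4n)=1/4$, contradicting (6). Therefore $Z\le30b$, and (5) gives $\mathrm{SW}(\sigma)\le31bn$. □

### Games with Two Coalitions

Theorem 1 uses the fact that agents who leave the pool scatter over many labels. To show that some assumption on $q$ is needed, we first build one-sided preferences from tasks.

**Lemma 5.** *For agents $i\ne i'$ and a real number $w$, one can add tasks with at most two new skills each, with the following effect. Up to additive constants, $i$ gains $w$ when she is with $i'$, and no other utility changes. The welfare of each outcome rises by an amount in $[0,4|w|]$.*

*Proof.* Consider tasks of value 1 with the following holder sets. The table shows what $(i,i')$ gain from being together rather than apart.

| Type | Holder sets | Gains |
|---|---|---|
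| I | $\{i\},\{i'\}$ | $(1/2,\ 1/2)$ |
| II | $\{i'\},\{i,i'\}$ | $(1/4,\ -1/4)$ |
| III | $\{i,i'\}$ | $(-1/2,\ -1/2)$ |
| IV | $\{i\},\{i,i'\}$ | $(-1/4,\ 1/4)$ |

For $w>0$, use types I and II with values $w$ and $2w$. For $w<0$, use types III and IV with values $|w|$ and $2|w|$. Only type III can be performed twice, which gives the welfare bound. □

We then say that $i$ *puts weight $w$ on* $i'$.

**Theorem 3.** *For every integer $h\ge3$ there is an HSG with $q=2$, $r=10h$, $n=h(2h+1)$ and $\mathrm{PoS}\ge2^h/14$. Together with Lemma 1, the worst-case price of stability for $q=2$ is $2^{\Theta(r)}$.*

*Proof.* Arrange the agents in layers $0,\dots,2h$, each of size $h$. For $t<2h$, each agent $a$ in layer $t$ has a task of value $10\cdot2^{-t}$. It requires $9h$ skills held only by $a$ and one private skill of each agent in layer $t+1$. In addition, each agent in the last layer puts weight $-3\cdot2^{-2h}$ on each agent in layer 0. The grand coalition shows that $\mathrm{OPT}\ge10h$.

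In an NE, let $y_a$ be the probability that $a$ chooses label 1. Let $A_t$ and $B_t$ be the products of $y_a$ and of $1-y_a$ over layer $t$. Let $s$ be the sum of $2y_a-1$ over layer 0.

For $a$ in layer $t$, the advantage of label 1, multiplied by $2^t$, equals $9(A_{t+1}-B_{t+1})+e_a$ if $t<2h$, and $-3s+e_a$ if $t=2h$. The term $e_a$ comes from the tasks of the previous layer, if there is one. It satisfies
$$-2\prod_{a'\ne a}(1-y_{a'})\le e_a\le2\prod_{a'\ne a}y_{a'},$$
where the products range over layer $t$.

If $s\ge1$, the last layer chooses label 2 surely. So does each earlier layer in turn, which gives $s=-h$, a contradiction. By symmetry, $|s|<1$. The AM–GM inequality then gives
$$A_0,B_0\le2^{-h}(1+1/h)^h\le\tau:=3\cdot2^{-h}.$$

Suppose $A_t,B_t\le\tau$ but $B_{t+1}>\tau$. Since $A_{t+1}B_{t+1}\le4^{-h}=\tau^2/9$, we have $9(B_{t+1}-A_{t+1})>8\tau$. Any $a$ in layer $t$ with $y_a>0$ must then satisfy $2\tau/y_a\ge e_a>8\tau$, so $y_a<1/4$. Hence $B_t\ge(3/4)^h>\tau$, a contradiction.

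By symmetry and induction, $A_t,B_t\le\tau$ for all $t$. Each layer task is thus performed with probability at most $2\tau$, and
$$\mathrm{SW}\le20h\cdot2\tau+12h^22^{-2h}\le132\,h\,2^{-h}.\qquad\square$$

## Regret Bounds and Learning Guarantees

Throughout this section the game is unrestricted. Because (3) bounds an average, agents need not agree on which equilibrium is best. They can repeat a cycle of $2L$ *slots*, with one blind round and one round of $G_p$ for each $p\in\mathcal P$.

### Learning Equilibria of High Welfare

Put $\varepsilon=T^{-1/3}$. A *block* consists of $\lceil2\varepsilon^{-2}\ln(2nT/\delta)\rceil$ rounds at one pure profile. An agent's *reading* is her average reward in the block, rounded to the nearest multiple of $\varepsilon$. To *form* $C$ means that $C$ chooses label 1 and everyone else chooses label 2.

> **Algorithm 1: Equilibrium selection from payoffs**
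>
> 1. Form each nonempty $C$ for one block. Each $i\in C$ stores her reading $\tilde u_i(C)$.
> 2. Agent $i$ *hears* $k$ if $|\tilde u_i(C\cup\{k\})-\tilde u_i(C)|>4\varepsilon$ for some $C$ with $i\in C$ and $k\notin C$. Let $I_i$ consist of $i$ and the agents she hears. Her *record* is $(I_i,\hat u_i)$, where $\hat u_i(C)=\tilde u_i(C\cap I_i)$.
> 3. Repeat $n$ times: for every $k$ and every nonempty $C\not\ni k$, agent $k$ sends all records she knows, padded to a fixed length. She sends one bit per block by deciding whether $C$ or $C\cup\{k\}$ forms.
> 4. For each $p\in\mathcal P$, use the records to compute a strategy in $G_p$, as specified in the proof below.
> 5. Cycle through the $2L$ slots until round $T$.

**Theorem 4.** *In every unrestricted repeated HSG, with probability at least $1-\delta$, Algorithm 1 has Nash regret at most $E_T=2^{O(n)}T^{2/3}\log^2(2T/\delta)$ and satisfies*
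$$\sum_{t\le T}\mathrm{SW}(\sigma^t)\ge(T-E_T)\,\mathrm{OPT}/\rho.$$

*Proof.* By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$ all readings are within $\varepsilon$ of the true utilities. Assume this event. Deleting unheard agents one at a time shows that $|\hat u_i(C)-u_i(C)|\le\zeta:=4n\varepsilon$.

Suppose $i$ hears $k$ through $C$. A new reading is within $2\varepsilon$ of the corresponding stored reading, and the two stored readings differ by more than $4\varepsilon$. So $i$ decodes every bit sent by $k$.

Draw an arc from $k$ to $i$ if $i$ hears $k$. After Step 3, agent $i$ knows the records of her set $A$ of ancestors, which includes herself. The estimated utilities of members of $A$ depend only on members of $A$.

We now specify Step 4. In the estimated version of $G_p$, call a set *nearly anchored* if it satisfies the definition of an anchored set with additive slack $2\zeta$. Let $\hat K$ be the largest such set. Then $K_p\subseteq\hat K$. Members of $\hat K$ play *in*.

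The other strategies are defined one strongly connected component at a time, in topological order. The members of a component outside $\hat K$ play the lexicographically first mixed equilibrium of their estimated game, given $\hat K$ and the earlier components.

Agent $i$ can carry this out for all of $A$. Indeed, the intersection of a nearly anchored set with $A$ is nearly anchored. Thus $\hat K\cap A$ is the largest nearly anchored subset of $A$, and her records determine it. The agents therefore compute parts of one common profile.

That profile has estimated gap at most $2\zeta$, true gap at most $4\zeta$, and welfare at least $\omega_p$. By (3), each complete cycle has average welfare at least $\mathrm{OPT}/\rho$.

Messages have $O(n2^n\log(2/\varepsilon))$ bits, so Steps 1–3 last $2^{O(n)}T^{2/3}\log^2(2T/\delta)$ rounds. Step 5 adds Nash regret at most $16nT^{2/3}$, and its incomplete cycle has fewer than $2L$ rounds. □

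For fixed $r\ge3$, this welfare factor is optimal up to a constant. Gap and welfare are continuous on the compact set of profiles. Hence any play with Nash regret $o(T)$ has average welfare at most that of the best NE plus $o(1)$, and Theorem 2 applies after rescaling.

### The Computational Barrier

Algorithm 1 is not computationally efficient, and we now show that this is inherent. We use the following result of Deligkas et al. (2022) on well-supported equilibria of two-action polymatrix games.

*There is a constant $\varepsilon_0>0$ for which the following problem is PPAD-hard. Given affine functions $\varphi_a(y)=b_a+\sum_{a'\ne a}c_{aa'}y_{a'}$ from $[0,1]^m$ to $[-1,1]$, for $a\in[m]$, find $y\in[0,1]^m$ such that*
$$y_a>0\Rightarrow\varphi_a(y)\ge-\varepsilon_0,\qquad y_a<1\Rightarrow\varphi_a(y)\le\varepsilon_0.\tag{7}$$

**Theorem 5.** *Fix $r\ge2$ and $\eta\in(0,1]$. There is a constant $c$ such that, in unrestricted HSGs with utilities in $[0,1]$, it is PPAD-hard to find an $n^{-c}$-NE with welfare at least $(1+\eta)\mathrm{OPT}/n^{r-1}$.*

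*Proof. Construction.* There are $n=r+1+5m$ agents, and we may assume that $n$ is large. Agents $1,\dots,r$ are *leaders*. Each is the only holder of one skill of a task of value 1. The other agents have the following weights.

- An *exile* puts weight $-3n$ on leader 1.
- Each $a\in[m]$ is represented by a *player*. She puts weight $c_{aa'}$ on player $a'$, weight $b_a$ on leader 1, and weight $-\varphi_a(1,\dots,1)$ on the exile. These weights have absolute sum at most 4.
- Each player has an inner pair and an outer pair of *monitors*. Inner monitors put weight $3n$ on leader 1, and outer monitors put weight $-3n$ on her. In each pair, the *chaser* puts weight $1$ on the player and the *avoider* puts weight $-1$. The player puts weight $-5n$ on each of her chasers and $5n$ on each of her avoiders.

The total absolute weight is $O(n^2)$. Multiply all weights by $\beta=\Theta(n^{-r-1})$, small enough that the tasks from Lemma 5 add welfare at most $\eta n^{1-r}/4$. Then utilities lie in $[0,1]$ and $1\le\mathrm{OPT}\le2$.

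*Cleaning the profile.* Take an $\varepsilon$-NE with the required welfare. The leaders all meet with probability at least $(1+3\eta/4)n^{1-r}$. Move each agent's mass on labels more than $\sqrt\varepsilon$ below optimal to a best response. Each agent moves mass at most $\sqrt\varepsilon$, so payoffs and probabilities change by at most $n\sqrt\varepsilon$.

Put $\xi=n^{-2}$. For $\varepsilon=n^{-c}$ with $c$ large enough, we obtain a profile $\sigma$ in which every used label is within $\beta\xi$ of optimal, and the leaders meet with probability $\mu\ge(1+\eta/2)n^{1-r}$.

*The leaders split the labels.* For a leader $i$, let $\pi_i(\ell)$ be the product of $\sigma_k(\ell)$ over the other leaders. Her payoff is $\pi_i(\ell)/r$ plus a constant, and $\mu=\sum_\ell\sigma_i(\ell)\pi_i(\ell)$. So $|\pi_i(\ell)-\mu|\le r\beta\xi$ on her support. In particular $\pi_i>0$ there, so all leaders have the same support $P$. For $\ell\in P$,
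$$\sigma_1(\ell)^{r-1}=\frac{\pi_2(\ell)\cdots\pi_r(\ell)}{\pi_1(\ell)^{r-2}}=\big(1+O(\xi/n^2)\big)\mu.$$
Hence $\sigma_1>1/n$ on $P$, so $\bar P=[n]\setminus P$ is nonempty. Moreover, $3n\sigma_1$ varies by at most $\xi$ on $P$.

From now on we measure payoffs in units of $\beta$ and omit constants. The weights $\pm3n$ confine inner monitors to $P$, and confine outer monitors and the exile to $\bar P$.

*Players use whole blocks.* Let $Q\in\{P,\bar P\}$, and suppose that $\sigma_a(Q)>4n\xi$ but player $a$ omits a label of $Q$. Her chaser in $Q$ uses only labels with $\sigma_a>2\xi$, and her avoider in $Q$ uses only labels with $\sigma_a\le2\xi$. Their supports are thus disjoint.

The chaser's most likely label is used by $a$ and pays her at most $-5+4$. The avoider's most likely label pays her at least $5-4$. This is a contradiction. So $\sigma_a(Q)>4n\xi$ implies that $a$ uses every label of $Q$.

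*Decoding.* Put $y_a=\sigma_a(P)$. The monitors' contributions cancel when we average over a block. Player $a$'s average payoff over the labels of $P$ is therefore $\varphi_a(y)/|P|$. Over $\bar P$ it is
$$\frac{\sum_{a'}c_{aa'}(1-y_{a'})-\varphi_a(1,\dots,1)}{|\bar P|}=-\frac{\varphi_a(y)}{|\bar P|}.$$
Consequently, $y_a>4n\xi$ implies $\varphi_a(y)\ge-n\xi$, and $y_a<1-4n\xi$ implies $\varphi_a(y)\le n\xi$.

Round the coordinates within $4n\xi$ of 0 or 1 to those values. Since $\sum_{a'}|c_{aa'}|\le2$, the result satisfies (7) with error at most $9n\xi\le\varepsilon_0$. □

**Corollary 1.** *Fix $r\ge2$ and $\eta,\alpha\in(0,1]$. Suppose an algorithm, given an unrestricted HSG of size $s$ with utilities in $[0,1]$, outputs $\sigma^1,\dots,\sigma^T$ in time $\mathrm{poly}(s,T)$. Suppose that with probability at least $2/3$ its Nash regret is at most $\mathrm{poly}(s)T^{1-\alpha}$ and its average welfare is at least $(1+\eta)\mathrm{OPT}/n^{r-1}-\mathrm{poly}(s)T^{-\alpha}$. Then every PPAD problem is solvable in randomized polynomial time.*

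*Proof.* Use the reduction for $\eta/2$, with $T$ a sufficiently large polynomial. By Markov's inequality, rounds with gap above $n^{-c}$ contribute $o(n^{1-r})$ to the average welfare. So some round meets both requirements of Theorem 5 for $\eta/2$. Decode every round and test (7). □

### Efficient Learning with External Regret

The barrier comes from equilibrating the agents outside $K_p$. The welfare guarantee only needs the members of $K_p$ to stay in the pool, and they can do so without knowing who they are.

Let $T\ge8$, $\gamma=T^{-1/3}$ and $B=C_0T^{2/3}\log(nT/\delta)$, where $C_0$ is a large absolute constant. We use Exp3.P, which with two actions has regret $O(\sqrt{T\log(2T/\delta')})$ with probability at least $1-\delta'$ against adaptive rewards in $[0,1]$ (Auer et al. 2002; Bubeck and Cesa-Bianchi 2012).

> **Algorithm 2: Loyal learning**
>
> Cycle through the $2L$ slots. Each agent runs the following separately for each $p\in\mathcal P$.
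>
> 1. Start *loyal*: play *out* with probability $\gamma$, and *in* otherwise.
> 2. While loyal, add $X_t=\text{reward}\cdot\big(\mathbf 1\{out\}/\gamma-\mathbf 1\{in\}/(1-\gamma)\big)$ to a counter.
> 3. Once the counter exceeds $n\gamma T+B$, switch permanently to Exp3.P on $\{in,out\}$.

**Theorem 6.** *Algorithm 2 runs in polynomial time. In every unrestricted repeated HSG, with probability at least $1-\delta$, every agent has external regret $O(nT^{2/3}\log^2(nT/\delta))$, and*
$$\sum_{t\le T}\mathrm{SW}(\sigma^t)\ge(T-nT^{2/3}-2L)\,\mathrm{OPT}/\rho.$$

*Proof.* Each round needs only a counter update or an Exp3.P update. For a loyal agent, the conditional mean $\Delta_t$ of $X_t$ is the advantage of *out* over *in*. Also $|X_t|\le1/\gamma$, and its conditional second moment is at most $2/\gamma$. By Bernstein's inequality for martingales (Freedman 1975), with probability at least $1-\delta/2$ every counter stays within $B$ of the corresponding sum $\sum_t\Delta_t$.

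Suppose all of $K_p$ is loyal in slot $p$. For each member, the other members all play *in* with probability at least $1-n\gamma$. Since $K_p$ is anchored, $\Delta_t\le n\gamma$. So no member can be the first to cross the threshold, and all remain loyal. Every round of slot $p$ then has welfare at least $(1-n\gamma)\omega_p$, and (3) gives the welfare bound.

Blind rounds contribute no regret. In slot $p$, a fixed label has the same expected payoff as a fixed action of $G_p$. While an agent is loyal, her regret is at most $\gamma T$ against *in*, and at most $n\gamma T+2B+1/\gamma$ against *out*.

After she switches, the Exp3.P guarantee and the Azuma–Hoeffding inequality bound her regret by $O(\sqrt{T\log(nT/\delta)})$. This holds for all agents and slots with probability at least $1-\delta/2$. Summing over the $L$ slots completes the proof. □

## Conclusion and Future Work

In unrestricted hedonic skill games with a fixed task size $r\ge3$, exact mixed stability costs a factor $\Theta(\log n)$ in welfare in the worst case. Synchronized agents can reach this factor from bandit feedback. Unless PPAD has randomized polynomial-time algorithms, efficient learners with polynomially vanishing average Nash regret cannot guarantee a constant-factor improvement on blind play. Efficient learners with vanishing average external regret can attain the logarithmic factor.

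Several questions remain open. For $r=2$, we do not know whether the logarithm is necessary. For growing $r\le n$, our bounds are $\Omega(r+\log n)$ and $O(r\log r\log n)$. The transition between two coalitions and $n$ coalitions is unresolved. Finally, we have not optimized the regret rates, and our hardness result does not rule out a version of Theorem 4 whose regret is polynomial in $n$.
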